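# Group-wise Merging That Is Exact on Retained Subspaces, via a Rank-Free Kadison–Singer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-wise merging replaces $T$ fine-tuned models by $K$ merged ones. We determine, up to a constant factor, how large $K$ must be in the worst case to remove interference between tasks. Each merged update must agree exactly with every member on the input directions that the member retains. Its norm may exceed the largest task norm by a factor of at most $1+\varepsilon$, and its rank is not capped. If each task may discard $s$ directions, the answer is

$$K=\Theta\Big(\frac{\beta}{\varepsilon}+\frac{\Lambda}{(s+1)\varepsilon^2}\Big).$$

Here $\Lambda$ bounds the sum of squared cosines of the principal angles between one task and all others, and $\beta$ bounds the normalized squared norm of the stacked updates.

The upper bound comes from a strengthening of the Kadison–Singer paving theorem. Every real symmetric contraction with zero diagonal blocks can be paved to norm $\varepsilon$ with $O(1/(\eta\varepsilon^2))$ groups of whole blocks, once each block gives up at most an $\eta$ fraction of its dimension. This bound is optimal and does not depend on the block sizes. The proof is self-contained and gives a deterministic polynomial-time algorithm in real arithmetic. The absolute constants are large.

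## 1 Introduction

Model merging builds a multi-task model from the weight updates of separately fine-tuned models [1, 2, 3]. It is useful when only weights can be shared. Its main obstacle is that the update learned for one task also acts on the inputs of the others.

Wu and Pan [4] address this obstacle with GRAM. Their method measures the principal angles between task subspaces, forms $K$ groups, truncates each task, and merges within each group. Its guarantees concern projection onto a shared output basis. As the authors note, they do not control how the deployed update acts on a task. This leaves open how many merged models are needed for *every* task to be served correctly, and whether pairwise angles can certify that number.

Pairwise angles do not obviously suffice. The $g$ vertices of a regular simplex are almost orthogonal in pairs, yet no linear map sends them to independent outputs. Even for rank-one tasks, splitting into stably independent groups is a form of the Kadison–Singer problem. Higher rank adds a further obstruction. All directions of a task, in all layers, must go to the same group, and this can force $K$ to grow linearly with the total rank.

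We show that a small amount of truncation removes this dependence on rank and depth, and we find the optimal exchange rate between groups and discarded directions. Our contributions are the following.

1. **A Rank-Free Paving Theorem:** A symmetric block matrix with zero diagonal blocks can be paved with a number of groups independent of the block sizes, at the cost of a small part of each block (Theorem 4.1, Corollary 4.3). The loss is bounded for every block separately, in any prescribed positive definite weighting. For $1\times1$ blocks this recovers the paving theorem, with the optimal $O(\varepsilon^{-2})$ groups.

2. **Merging That Is Exact on Retained Subspaces:** For $K\ge C\beta/\varepsilon$, a data-free algorithm produces $K$ norm-stable merges of uncapped rank. Each is exact on its members' retained subspaces. Task $i$ loses at most $C\Lambda_i/(K\varepsilon^2)$, where $\Lambda_i$ is its own pairwise overlap (Theorem 4.4). With a stronger spectral hypothesis, we also obtain an operator-norm guarantee for the polar-factor merge (Corollary 4.5).

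3. **Matching Lower Bounds:** In the worst case, no partition, truncation and merged updates can improve either term by more than a constant factor (Theorem 5.1). The paving bound is also optimal (Proposition 5.2).

## 2 Related Work

**Model Merging.** Task arithmetic adds the updates [1]. RegMean solves a layer-wise regression using activations [2]. TSV-Merge orthogonalizes stacked singular vectors [3], and GRAM applies it within groups [4]. Several data-free methods treat the row space of an update as a proxy for its task's inputs, or project updates away from one another [5, 6, 7]. We adopt this proxy and ask how many models are needed to respect it exactly.

**Paving and Matrix Discrepancy.** Marcus, Spielman and Srivastava [8] proved Anderson's paving conjecture, which settled the Kadison–Singer problem. The closest earlier result to ours is due to Ravichandran and Srivastava [9]. They pave $r$ zero-diagonal Hermitian contractions simultaneously with $O(r/\varepsilon^2)$ groups and show that this is optimal. In our language, this is the case of diagonal $r\times r$ blocks with no truncation. Restricted invertibility [10] and the strong-operator paving of Popa and Vaes [11] also discard part of the space. They measure the discarded part globally, so an individual block may be lost entirely. For graphs, the exchange between colors and defect goes back to Lovász [12].

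Polynomial-time Kadison–Singer algorithms were given in [13, 14, 15, 16]. Their higher-rank versions balance sums of positive matrices, with bounds that depend on the traces [15] or on $\sqrt{\log r}$ [17]. From this line of work we take the strategy of rounding along directions of negative curvature of a regularized resolvent potential. Keeping budgets as separate variables, with barriers on their slacks, is close to [16]. Our count of variables against constraints follows Beck and Fiala [18]. What is new here is a matrix-valued allowance for each block, charged to one scalar constraint per task, together with curvature estimates in which the block size never appears. Our proofs use none of these results as a black box.

## 3 Preliminaries

Matrices are real, $\|\cdot\|$ is the Euclidean or operator norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric $A,B$. Groups in a partition may be empty.

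**Task vectors.** At layer $\ell$, task $i\in\{1,\dots,T\}$ has an update with compact SVD $\Delta W_i^{(\ell)}=U_i\Sigma_iV_i^\top$. Ranks may vary with $i$ and $\ell$. Put $\sigma_\ell=\max_i\|\Delta W_i^{(\ell)}\|$, which we assume is positive. We omit $\ell$ when only one layer is involved.

**Truncation.** A truncation of task $i$ is an orthogonal projection $Q_i^{(\ell)}$ on its singular coordinates in each layer. The *retained subspace* is $\operatorname{col}(V_iQ_i)$. Given positive diagonal weight matrices $\rho_i^{(\ell)}$, define

$$\operatorname{loss}_i=\sum_\ell\big\langle\rho_i^{(\ell)},\,I-Q_i^{(\ell)}\big\rangle .$$

For $\rho_i=I$ this counts the discarded directions. For $\rho_i=\Sigma_i^2$ it is the discarded energy $\sum_\ell\|\Delta W_i-\Delta W_iV_iQ_iV_i^\top\|_F^2$.

**Merging objective.** An *$\varepsilon$-stable exact merge* with $K$ models consists of a partition $G_1,\dots,G_K$, truncations, and updates $\widetilde{\Delta W}_k$ such that, in every layer,

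$$\widetilde{\Delta W}_k\,V_iQ_i=\Delta W_i\,V_iQ_i\quad(i\in G_k),\qquad \|\widetilde{\Delta W}_k\|\le(1+\varepsilon)\sigma_\ell. \tag{1}$$

Suppose that the models differ only in these layers. If every adapted layer of model $i$ receives a vector in its retained subspace, then by induction over layers the merged model returns the same output, whatever the nonlinearities. On any other vector, the error of a layer is at most $(2+\varepsilon)\sigma_\ell$ times the distance to the retained subspace.

**Subspace interference.** The *overlap* of task $i$ and the *load* of the family are

$$\Lambda_i=\sum_\ell\sum_{j\ne i}\Big(\|\rho_i^{1/2}U_i^\top U_j\|_F^2+\|\rho_i^{1/2}V_i^\top V_j\|_F^2\Big),\qquad \beta=\max_\ell\frac{\|\sum_i\Delta W_i\Delta W_i^\top\|}{\sigma_\ell^2}\ge1 .$$

For $\rho_i=I$, the overlap is a sum of squared cosines of principal angles. With rank $r$ in each of $L$ layers, $\Lambda_i/(rL)$ is GRAM's chordal similarity $1-\bar d_c^{\,2}/r$, summed over the other tasks and over the input and output sides.

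**Block matrices.** A symmetric matrix $H=(H_{ij})_{i,j\le T}$ with blocks $H_{ij}\in\mathbb R^{r_i\times r_j}$ is *hollow* if every $H_{ii}=0$. Write $n=\sum_ir_i$. Let $H_G$ be the principal submatrix on the blocks in $G$, and let $Q_G=\bigoplus_{i\in G}Q_i$. If each $\mathbb R^{r_i}$ is split into layers, a matrix is *layered* when it has no entries between different layers. Running times count real arithmetic operations, square roots and symmetric eigendecompositions.

## 4 Method: Merging by Rank-Free Paving

The method has three stages. **(1) Encoding interference.** We form a hollow matrix from the cross-Gram matrices of the tasks. **(2) Grouping and truncating.** We pave this matrix, which selects the groups and the retained subspaces together. **(3) Per-group merge.** We interpolate on the retained subspaces. The difficulty lies in the second stage, so we begin there.

### 4.1 Rank-Free Paving

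Throughout, $C_0=10^{11}$. We have not optimized this constant.

**Theorem 4.1 (Rank-free paving).** *Let $H$ be hollow with $H\preceq BI$, where $B>0$. Let $\rho_i\succ0$ be $r_i\times r_i$ matrices, and let $\nu_i>0$ satisfy*

$$\nu_i\ge\sum_j\|\rho_i^{1/2}H_{ij}\|_F^2 .$$

*For every $\varepsilon>0$ and every integer $K\ge C_0B/\varepsilon$, there are a partition $G_1,\dots,G_K$ and matrices $Z_i\succeq0$ such that*

$$H_{G_k}\preceq\bigoplus_{i\in G_k}(\varepsilon I+Z_i)\quad\text{for all }k,\qquad \langle\rho_i,Z_i\rangle\le\frac{C_0\nu_i}{K\varepsilon}\quad\text{for all }i .$$

*If $H$ and the $\rho_i$ are layered, so are the $Z_i$. The output can be computed deterministically in time polynomial in $n$, $K$ and*

$$M=\max_i\max\big\{\|H\|/\varepsilon,\ \varepsilon^2\|\rho_i\|/\nu_i,\ \nu_i\|\rho_i^{-1}\|/\varepsilon^2\big\}.$$

The spectral hypothesis is one-sided, and each block pays only for its own row. Removing the directions in which $Z_i$ is large gives the form that we use.

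**Corollary 4.2 (Paving after truncation).** *Let $H^1,\dots,H^p\preceq BI$ be hollow with the same block sizes. Let $\rho_i\succ0$ and $\nu_i=\sum_{u,j}\|\rho_i^{1/2}H^u_{ij}\|_F^2$. If $K\ge C_0B/\varepsilon$, there are a partition into $K$ groups and orthogonal projections $Q_i$ such that, for all $u,k,i$,*

$$Q_{G_k}H^u_{G_k}Q_{G_k}\preceq2\varepsilon\, Q_{G_k},\qquad\langle\rho_i,I-Q_i\rangle\le\frac{C_0\nu_i}{K\varepsilon^2}.$$

*Layered inputs give layered projections. The running time is polynomial in $p$, $n$, $\max_u\|H^u\|/\varepsilon$ and the condition numbers of the $\rho_i$.*

**Corollary 4.3 (Paving for blocks of any size).** *Let $H$ be hollow with $\|H\|\le1$, let each $\rho_i\succ0$ have trace one, and let $0<\varepsilon,\eta\le1$. There are a partition into $\lceil 8C_0/(\eta\varepsilon^2)\rceil$ groups and orthogonal projections $Q_i$ with*

$$\|Q_{G_k}H_{G_k}Q_{G_k}\|\le\varepsilon\quad\text{for all }k,\qquad\langle\rho_i,Q_i\rangle\ge1-\eta\quad\text{for all }i.$$

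For $1\times1$ blocks and $\eta=1/2$, every $Q_i$ equals $1$. The corollary is then the Kadison–Singer paving theorem for real symmetric matrices.

### 4.2 Per-Group Exact Merge

In each layer, put $N_i=U_i\Sigma_i/\sigma_\ell$ and define the *interference matrix* by

$$H_{ij}=N_i^\top N_j-(1+2\varepsilon)V_i^\top V_j\quad(i\neq j),\qquad H_{ii}=0. \tag{2}$$

We apply Corollary 4.2 to the direct sum of these matrices over the layers. For group $G_k$ we then deploy

$$\widetilde{\Delta W}_k=\big[U_i\Sigma_iQ_i\big]_{i\in G_k}\ \big[V_iQ_i\big]_{i\in G_k}^{+}, \tag{3}$$

where brackets denote column concatenation and $+$ denotes the pseudoinverse.

**Theorem 4.4 (Exact merging on retained subspaces).** *Let $C=18C_0$ and $0<\varepsilon\le1$. For every integer $K\ge C\beta/\varepsilon$, this procedure gives an $\varepsilon$-stable exact merge with $K$ models in which*

$$\operatorname{loss}_i\le\frac{C\Lambda_i}{K\varepsilon^2}\qquad\text{for every task }i .$$

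*It uses only the updates and the chosen weights. Its running time is polynomial in the input size, $1/\varepsilon$ and the condition numbers of the matrices $\bigoplus_\ell\rho_i^{(\ell)}$.*

Suppose that each overlap is at most $\lambda$ times the task's total weight $\sum_\ell\operatorname{tr}\rho_i^{(\ell)}$. Then

$$K=O\Big(\frac\beta\varepsilon+\frac{\lambda}{\eta\varepsilon^2}\Big)$$

models let every task keep a $1-\eta$ fraction of its weight. The number of tasks, the width, the depth and the ranks enter only through $\beta$ and $\lambda$.

### 4.3 Polar-Factor Merge

GRAM and TSV-Merge stack the singular vectors of the truncated tasks and replace each stack by its polar factor. With our choice of groups and truncations, this rule is accurate on all superpositions of retained inputs.

**Corollary 4.5 (Guarantee for the polar-factor merge).** *Suppose that $\|\sum_iU_iU_i^\top\|\le B$ and $\|\sum_iV_iV_i^\top\|\le B$ in every layer. Let $0<\varepsilon<1$ and $K\ge CB/\varepsilon$. There are a partition into $K$ groups and truncations with $\operatorname{loss}_i\le C\Lambda_i/(K\varepsilon^2)$ for which the following holds. In every layer, the polar-factor merge $\widehat W_k$ of the updates $\Delta W_i'=U_iQ_i\Sigma_iQ_iV_i^\top$, $i\in G_k$, satisfies*

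$$\Big\|\widehat W_k\sum_{i\in G_k}z_i-\sum_{i\in G_k}\Delta W_i'z_i\Big\|\le2\varepsilon\sigma_\ell\Big(\sum_{i\in G_k}\|z_i\|^2\Big)^{1/2}$$

*for all $z_i\in\operatorname{col}(V_iQ_i)$. If $\rho_i=\Sigma_i^2$, then also $\sum_\ell\|\Delta W_i-\Delta W_i'\|_F^2\le2\operatorname{loss}_i$.*

## 5 Lower Bounds

Take unit weights $\rho_i=I$. Consider all families with load at most $\beta$ and all overlaps at most $\Lambda$. Let $K^*(\beta,\Lambda,s,\varepsilon)$ be the least $K$ such that every such family has an $\varepsilon$-stable exact merge with $K$ models that discards at most $s$ directions per task.

**Theorem 5.1 (Optimal number of merged models).** *For $\beta\ge1$, $\Lambda>0$, integers $s\ge0$ and $0<\varepsilon\le1/4$,*

$$\frac18\max\Big\{\frac\beta\varepsilon,\frac{\Lambda}{(s+1)\varepsilon^2}\Big\}\ \le\ K^*(\beta,\Lambda,s,\varepsilon)\ \le\ C\max\Big\{\frac\beta\varepsilon,\frac{\Lambda}{(s+1)\varepsilon^2}\Big\}+1 .$$

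*The lower bound already holds for one layer.*

**Proposition 5.2 (Optimality of rank-free paving).** *For $0<\varepsilon,\eta\le1/4$, there are hollow contractions with arbitrarily large blocks for which the conclusion of Corollary 4.3, with $\rho_i=I/r_i$, requires at least $1/(32\eta\varepsilon^2)$ groups.*

**Effect of each component.** Grouping and truncation are both needed. The first family in Appendix A.5 has $T$ tasks of rank $T-1$, with $\beta=1$ and $\lambda=4\varepsilon^2$. Without truncation it needs all $T$ models. Without grouping, some task loses at least half of its rank. With both, $O(1/\varepsilon+1/\eta)$ models preserve a $1-\eta$ fraction of every task.

## 6 Conclusion

Pairwise principal angles and one spectral quantity determine, up to constants, the worst-case number of models needed for stable merging that is exact on retained subspaces. Letting each task discard $s$ directions divides the angle term by $s+1$. The underlying reason is that paving holds uniformly over all block sizes once each block may lose a fixed fraction of its weight.

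**Limitations.** (i) The constants are far too large to explain results observed at $K=2$, and we report no experiments. (ii) Exactness concerns the retained row spaces, and real activations need not lie in them. (iii) The bound counts all overlap as possible conflict, so it is pessimistic for tasks that agree on shared directions. (iv) Unlike GRAM, we do not cap the merged rank. For tasks of rank at most $r$, a cap $R\ge r$ can be met by subdividing the groups, which adds at most $T/\lfloor R/r\rfloor$ models.

**Future work.** It remains to find the sharp constant in Corollary 4.3, and to obtain a bound that charges only for overlap on which tasks disagree.

## A Proof Details

### A.1 Proof of Theorem 4.1

We place a small fraction of every task in every group, and move these fractions until each task is fully present in some group. Each undecided task has many variables but only one scalar constraint. Three lemmas show that a potential can always be decreased while all the constraints are kept.

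**Normalization.** Fix

$$m=2^{16},\qquad\alpha=10^{-2},\qquad\gamma=\alpha^2/2,\qquad\varphi(x)=x+x^{5/4}.$$

Replacing $H$ by $H/\varepsilon$, $B$ by $B/\varepsilon$ and $\nu_i$ by $\nu_i/\varepsilon^2$, we may assume $\varepsilon=1$. If $B\le1$, take all $Z_i=0$. So assume $B>1$. Scale each pair $(\rho_i,\nu_i)$ by a positive factor so that $\nu_i=K/(16m)$. Since $48m/\gamma\le C_0$, it suffices to achieve $\langle\rho_i,Z_i\rangle\le3/\gamma$.

An *item* is a pair $a=(i,k)$ of a task and a group, and we put $\rho_a=\rho_i$. The direct sum of $K$ copies of $H$ is a hollow matrix whose blocks are indexed by items. Choosing one item per task is the same as choosing a partition, and the corresponding principal submatrix is $\bigoplus_kH_{G_k}$.

**States.** A state consists of a set of surviving items, each with a number $x_a\in(0,2]$ and a matrix $Z_a\succeq0$. Each task is either *open* or *closed*. A closed task has exactly one survivor, which satisfies $x_a\ge1$ and $\langle\rho_a,Z_a\rangle\le3/\gamma$ and is never changed again. The survivors of open tasks are called *live*.

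For the rest of this proof, $H$ denotes the item matrix restricted to the survivors, and $H_{a\cdot}$ denotes its block row $a$. Define

$$D_a=\frac{I+Z_a}{x_a},\qquad D=\bigoplus_aD_a,\qquad\Gamma=(D-H)^{-1},\qquad E_a=H_{a\cdot}\Gamma H_{\cdot a}.$$

The *score* of an open task $i$ and the *potential* are

$$S_i=\sum_{a\text{ live in task }i}\Big(\varphi(x_a)-x_a\langle\rho_a,\gamma Z_a+E_a\rangle\Big),\qquad\Psi=\operatorname{tr}\Gamma+\sum_{i\text{ open}}\frac1{S_i-m}.$$

A state is *admissible* if $D\succ H$ and $S_i>m$ for every open task. An admissible state with no open task proves the theorem, because then $H\prec D\preceq\bigoplus_a(I+Z_a)$.

Start with all items live, $Z_a=0$ and $x_a=x_0:=4m/K$. Then $1/x_0\ge2B$, so $0\prec\Gamma\preceq2x_0I\preceq I$. It follows that $\langle\rho_a,E_a\rangle\le2x_0\nu_i=1/2$, and hence $S_i\ge Kx_0/2=2m$. This state is admissible and has $\Psi\le Kn+T$.

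Deleting an item $b$ replaces $\Gamma$, padded with zeros, by

$$\Gamma-\Gamma_{\cdot b}\Gamma_{bb}^{-1}\Gamma_{b\cdot}\succeq0. \tag{4}$$

So deletion increases neither $\operatorname{tr}\Gamma$ nor any $E_a$.

**Derivatives.** Fix an admissible state. For a live item $a$ of task $i$, put

$$\pi_a=\frac{x_a}{(S_i-m)^2},\qquad W_a=\pi_aH_{\cdot a}\rho_aH_{a\cdot}.$$

Also put

$$Y=\Gamma\Big(I+\sum_{a\text{ live}}W_a\Big)\Gamma,\qquad A_{ab}=\big\langle(\Gamma W_a\Gamma)_{bb},D_b\big\rangle\ge0 .$$

For a vector $h$ supported on the live items, let $F_h=\bigoplus_ah_aD_a$. All sums over $a$ and $b$ below run over live items.

**Lemma A.1 (Expansion of the potential).** *Let $b$ be live. The derivative of $\Psi$ along $Z_b\mapsto Z_b+\tau vv^\top$ at $\tau=0$ is*

$$\gamma\pi_b\,v^\top\rho_bv-v^\top Y_{bb}v/x_b. \tag{5}$$

*Under $x_a\mapsto x_a(1+h_a)$, the linear term of $\Psi$ is*

$$\sum_bh_b\Big(\pi_b\langle\rho_b,\gamma Z_b+E_b\rangle+\langle Y_{bb},D_b\rangle-\pi_b\varphi'(x_b)\Big). \tag{6}$$

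*The quadratic term is $-q(h)+\sum_{i\text{ open}}\dot S_i(h)^2/(S_i-m)^3$, where $\dot S_i(h)$ is the linear term of $S_i$ and*

$$q(h)=\sum_b\Big(\tfrac5{32}\pi_bx_b^{1/4}+\langle Y_{bb},D_b\rangle\Big)h_b^2-\sum_{a,b}A_{ab}h_ah_b-\operatorname{tr}(YF_h\Gamma F_h). \tag{7}$$

*Proof.* Hold $t_i=(S_i-m)^{-2}$ fixed at its current value, and write $t_a=t_i$ for the items of task $i$. Expand each reciprocal in $\Psi$ to second order. Apart from the terms $\dot S_i^2/(S_i-m)^3$, the change in $\Psi$ is the change in

$$\operatorname{tr}\Gamma-\sum_it_iS_i=\Big\langle I+\sum_at_ax_aH_{\cdot a}\rho_aH_{a\cdot},\ \Gamma\Big\rangle+\sum_at_a\big(\gamma x_a\langle\rho_a,Z_a\rangle-\varphi(x_a)\big).$$

Formula (5) follows from $d\Gamma=-\Gamma\,(dD)\,\Gamma$.

Under the second perturbation, $W_a$ becomes $(1+h_a)W_a$ and $D_a$ becomes $D_a/(1+h_a)$. Writing $h^2$ for the entrywise square, $\Gamma$ therefore becomes

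$$\Gamma+\Gamma F_h\Gamma-\Gamma F_{h^2}\Gamma+\Gamma F_h\Gamma F_h\Gamma+O(\|h\|^3).$$

Also $\frac12t_ax_a^2\varphi''(x_a)=\frac5{32}\pi_ax_a^{1/4}$. Collecting terms gives (6) and (7). ∎

Call a live item $b$ *balanced* if

$$Y_{bb}\preceq\alpha^2\pi_bx_b\,\rho_b, \tag{B1}$$

$$\langle\rho_b,\gamma Z_b+E_b\rangle+\langle Y_{bb},D_b\rangle/\pi_b\le3. \tag{B2}$$

Every term in (B2) is nonnegative. If either condition fails, (5) or (6) will give a descent direction. If both hold, the following bounds apply, and they do not involve the block sizes.

**Lemma A.2 (Rank-free interaction bounds).** *Suppose that every live item is balanced and has $x_a\le1$. Then, for every live $b$,*

$$A_{bb}+\langle Y_{bb},E_b\rangle\le\tfrac1{32}\pi_bx_b^{1/4},\qquad\sum_a\frac{A_{ab}^2}{\pi_a\pi_b}\le10 .$$

*Proof.* From $H=D-\Gamma^{-1}$ we get $H\Gamma=D\Gamma-I$ and $H\Gamma H=D\Gamma D-D-H$. Put $J=D_b^{1/2}\Gamma_{bb}D_b^{1/2}-I$. Since $H_{bb}=0$,

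$$E_b=D_b\Gamma_{bb}D_b-D_b=D_b^{1/2}JD_b^{1/2},\qquad X:=(H\Gamma)_{bb}=D_b^{1/2}JD_b^{-1/2}. \tag{8}$$

In particular $J\succeq0$. By the definition of $Y$ and by (B1),

$$\pi_bX^\top\rho_bX=(\Gamma W_b\Gamma)_{bb}\preceq Y_{bb}\preceq\alpha^2\pi_bx_b\rho_b .$$

The matrix $X$ is similar to $J$, so it has a real eigenvector with eigenvalue $\|J\|$. Testing the last inequality on this vector and using $\rho_b\succ0$ gives

$$\|J\|\le\alpha\sqrt{x_b}. \tag{9}$$

By (8), (9) and (B2),

$$A_{bb}=\pi_b\big\langle\rho_b,D_b^{1/2}J^2D_b^{1/2}\big\rangle\le\alpha\sqrt{x_b}\,\pi_b\langle\rho_b,E_b\rangle\le3\alpha\sqrt{x_b}\,\pi_b .$$

By (B1) and (B2), $\langle Y_{bb},E_b\rangle\le3\alpha^2x_b\pi_b$. Since $3\alpha+3\alpha^2\le1/32$ and $x_b\le1$, the first claim follows.

Inequality (9) also gives $D_b\preceq(1+\alpha)\Gamma_{bb}^{-1}$. Together with (4), this yields $\Gamma_{\cdot b}D_b\Gamma_{b\cdot}\preceq(1+\alpha)\Gamma$. Hence, for every live $a$,

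$$A_{ab}=\pi_a\big\langle\rho_a,H_{a\cdot}\Gamma_{\cdot b}D_b\Gamma_{b\cdot}H_{\cdot a}\big\rangle\le(1+\alpha)\pi_a\langle\rho_a,E_a\rangle\le3(1+\alpha)\pi_a .$$

On the other hand, $\sum_aA_{ab}\le\langle Y_{bb},D_b\rangle\le3\pi_b$. These two bounds give $\sum_aA_{ab}^2/(\pi_a\pi_b)\le9(1+\alpha)\le10$. ∎

**Lemma A.3 (More descent directions than constraints).** *Consider an admissible state with $u\ge1$ open tasks. Suppose that every live item is balanced and has $\xi\le x_a\le1$, where $\xi>0$. Then there is a subspace of dimension $u+1$ on which*

$$q(h)\ge\tfrac1{16}\,\xi^{1/4}\sum_a\pi_ah_a^2 .$$

*Proof.* *Step 1 (choosing a scale).* Number the live items so that $x_1\ge x_2\ge\cdots$, and put $\mu=2^{14}u$. We claim that $p\sqrt{x_p}>\mu$ for some $p$. Otherwise $x_p\le\min\{1,\mu^2/p^2\}$ for all $p$, so $\sum_px_p\le2\mu$. Then

$$\sum_{i\text{ open}}S_i\le\sum_p\varphi(x_p)\le4\mu=mu,$$

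which contradicts admissibility. Fix such a $p$ and put $\theta=x_p^{1/4}/8$. Then $p>u$ and $p\theta^2>256u$.

*Step 2 (the trace is large).* Restrict $q$ to the first $p$ items, and let $\mathcal Q$ be its symmetric matrix in the coordinates $\sqrt{\pi_a}\,h_a$. By (8), the coefficient of $h_b^2$ in $\operatorname{tr}(YF_h\Gamma F_h)$ is $\langle Y_{bb},D_b+E_b\rangle$. The two terms $\langle Y_{bb},D_b\rangle$ in (7) therefore cancel, and Lemma A.2 gives

$$\mathcal Q_{bb}=\tfrac5{32}x_b^{1/4}-\frac{A_{bb}+\langle Y_{bb},E_b\rangle}{\pi_b}\ge\tfrac18x_b^{1/4}\ge\theta .$$

Thus $\operatorname{tr}\mathcal Q\ge p\theta$.

*Step 3 (a few eigenvalues cannot carry the trace).* We have $\operatorname{tr}(YF_h\Gamma F_h)=\|Y^{1/2}F_h\Gamma^{1/2}\|_F^2\ge0$. Omitting this term from (7) gives a matrix $\mathcal Q'\succeq\mathcal Q$. By (B2) and Lemma A.2,

$$\|\mathcal Q'\|_F\le\big(\tfrac5{32}+3\big)\sqrt p+\sqrt{10p}\le8\sqrt p .$$

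By monotonicity of eigenvalues and Cauchy–Schwarz, the $u$ largest eigenvalues of $\mathcal Q$ sum to at most $8\sqrt{up}<p\theta/2$. If the next eigenvalue were at most $\theta/2$, the trace would be less than $p\theta$. So $\mathcal Q$ has at least $u+1$ eigenvalues above $\theta/2\ge\xi^{1/4}/16$. ∎

**The algorithm.** Put $P=Kn+T+1$ and $\xi=1/(4TKP^2)$. Let $\tau\le1/2$ be a step size, fixed below. While some task is open, apply the first applicable rule.

1. If a live item has $x_b<\xi$, delete it.
2. If a live $b$ violates (B1), choose a unit vector $v$ witnessing the violation and add $\tau vv^\top$ to $Z_b$.
3. If a live $b$ violates (B2), replace $x_b$ by $(1-\tau)x_b$.
4. If a live item has $x_b\ge1$, close its task and delete the task's other items.
5. Otherwise Lemma A.3 applies. Its subspace contains a unit vector $h$ with $\dot S_i(h)=0$ for all $u$ open tasks. Choose the sign of $h$ so that (6) is nonpositive, and replace each $x_a$ by $x_a(1+\tau h_a)$.

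We show by induction that the state remains admissible and that $\Psi\le P$. The latter bound implies $\Gamma\preceq PI$ and $S_i-m\ge1/P$.

*Rules 1 and 4.* By (4), Rule 1 lowers one score by at most $\varphi(x_b)\le2\xi\le1/(2P)$ and lowers no other score. It therefore preserves admissibility and raises $\Psi$ by at most $4\xi P^2=1/(TK)$. It is used at most $TK$ times, so its total contribution is at most $1$.

In Rule 4 the item is balanced, so $\langle\rho_b,Z_b\rangle\le3/\gamma$, as a closed task requires. By (4), this rule preserves admissibility and does not raise $\Psi$. It is used at most $T$ times.

*Rules 2, 3 and 5.* Here "polynomial" refers to $n$, $K$ and $M$. After normalization, $\|H\|$, $\|\rho_a\|$ and $\|\rho_a^{-1}\|$ are polynomially bounded. When one of these rules applies, every live item has $\xi\le x_a\le2$. Since $\varphi(2)<5$, we have

$$\frac1P\le S_i-m\le5K,\qquad\frac{\xi}{25K^2}\le\pi_a\le2P^2,\qquad\langle\rho_a,Z_a\rangle\le\frac{5K}{\gamma\xi}.$$

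Thus $\|D\|$ is also polynomially bounded.

It follows that, on an interval of step sizes of inverse-polynomial length, each move keeps $D-H\succeq I/(2P)$, $S_i-m\ge1/(2P)$ and $x_a\ge\xi/2$. On that interval the first three derivatives of $\Psi$ are polynomially bounded. Indeed, they are sums of polynomially many products, of bounded length, of the quantities just bounded and powers of the $x_a$.

Each move has a definite gain.

- In Rule 2, (5) and $\alpha^2=2\gamma$ show that the first derivative is at most $-\gamma\pi_b\lambda_{\min}(\rho_b)$.
- In Rule 3, (6) and $\varphi'\le5/2$ on $(0,2]$ show that the first derivative is at most $-\pi_b/2$.
- In Rule 5, the linear term is nonpositive and the quadratic coefficient is at most $-\xi^{1/4}\min_a\pi_a/16$.

Each gain is at least an inverse polynomial. By Taylor's theorem, there is an inverse-polynomial $\tau$ for which every such move preserves admissibility and lowers $\Psi$ by at least an inverse polynomial. Only Rule 5 can increase an $x_a$. It starts from $x_a<1$, so the bound $x_a\le2$ persists.

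This completes the induction. Since $\Psi>0$, the algorithm stops after polynomially many steps, and it stops only when every task is closed.

Finally, suppose that the input is layered. As long as the $Z_a$ are layered, so is $Y$. The vector in Rule 2 can then be chosen within one layer, which keeps the $Z_a$ layered. ∎

### A.2 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* If $K\ge T$, use singleton groups and $Q_i=I$. Otherwise apply Theorem 4.1 to $\bigoplus_uH^u$, treating $u$ as an additional layer index. Use the weights $\bigoplus_u\rho_i$ and the bounds

$$\nu_i'=\max\big\{\nu_i,\ K\varepsilon^2\lambda_{\min}(\rho_i)/(2C_0)\big\}.$$

With this choice, $M$ is polynomial in the stated parameters. The theorem returns matrices $Z_i^u$. Let $Z_i=\sum_uZ_i^u$, and let $Q_i$ be the spectral projection of $Z_i$ onto $[0,\varepsilon]$.

Then $Q_iZ_i^uQ_i\preceq\varepsilon Q_i$, which gives the first conclusion. Also $I-Q_i\preceq Z_i/\varepsilon$, so $\langle\rho_i,I-Q_i\rangle\le C_0\nu_i'/(K\varepsilon^2)$. If $\nu_i'=\nu_i$, this is the second conclusion. If not, the bound is less than $\lambda_{\min}(\rho_i)$, which forces $Q_i=I$. ∎

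*Proof of Corollary 4.3.* Apply Corollary 4.2 to $H$ and $-H$, with $B=1$ and tolerance $\varepsilon/2$. Here $\nu_i=2\langle\rho_i,(H^2)_{ii}\rangle\le2$. ∎

### A.3 Proof of Theorem 4.4

*Step 1 (spectral bound).* In one layer, write $N=[N_i]_i$ and $V=[V_i]_i$. Then (2) reads

$$H=N^\top N-(1+2\varepsilon)V^\top V+\bigoplus_i\big((1+2\varepsilon)I-N_i^\top N_i\big). \tag{10}$$

Since $\|N\|^2\le\beta$, we get $H\preceq(\beta+3)I\preceq4\beta I$. No bound on $\|V\|$ is needed, because Theorem 4.1 is one-sided.

*Step 2 (row bound).* Each $\Sigma_i/\sigma_\ell$ is a contraction that commutes with the diagonal matrix $\rho_i$. Hence

$$\|\rho_i^{1/2}H_{ij}\|_F^2\le2\|\rho_i^{1/2}U_i^\top U_j\|_F^2+18\|\rho_i^{1/2}V_i^\top V_j\|_F^2 .$$

For the direct sum over layers, this gives $\nu_i\le18\Lambda_i$. Corollary 4.2 now provides a partition and layered projections with the claimed losses, in the claimed time.

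*Step 3 (interpolation).* Fix a layer and a group $G$. Let $c=(c_i)_{i\in G}$ with $c_i\in\operatorname{col}(Q_i)$, extended by zero outside $G$. The last summand of (10) is at least $2\varepsilon I$, so

$$\|Nc\|^2-(1+2\varepsilon)\|Vc\|^2\le c^\top Hc-2\varepsilon\|c\|^2\le0 .$$

Therefore $Vc\mapsto\sigma_\ell Nc$ is a well-defined linear map on the span of the retained subspaces. Its norm is at most $\sqrt{1+2\varepsilon}\,\sigma_\ell\le(1+\varepsilon)\sigma_\ell$. Extending it by zero on the orthogonal complement gives the matrix (3). Taking $c$ supported on a single task gives the equality in (1). ∎

### A.4 Proof of Corollary 4.5

Write $U=[U_i]_i$ and $V=[V_i]_i$. The four matrices $\pm(U^\top U-I)$ and $\pm(V^\top V-I)$ are hollow. They are bounded above by $BI$, because $B\ge1$. Apply Corollary 4.2 to their direct sums over layers, with tolerance $\varepsilon/2$. Since $\nu_i=2\Lambda_i$, the losses are at most $8C_0\Lambda_i/(K\varepsilon^2)$.

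Fix a layer and a group. Let $O_i$ be an orthonormal eigenbasis of $Q_i\Sigma_iQ_i$ on $\operatorname{col}(Q_i)$. The singular vectors of $\Delta W_i'$ are the columns of $U_iO_i$ and $V_iO_i$. Stack them into $U'$ and $V'$, and collect the singular values in $\Sigma'$, so that $\|\Sigma'\|\le\sigma_\ell$.

Both Gram matrices are within $\varepsilon$ of the identity. Hence all singular values of $U'$ and $V'$ are within $\varepsilon$ of $1$. The polar factors $\widehat U$ and $\widehat V$ thus satisfy $\|\widehat U-U'\|\le\varepsilon$ and $\|\widehat V^\top V'-I\|\le\varepsilon$. For $\widehat W_k=\widehat U\Sigma'\widehat V^\top$, this gives

$$\|\widehat W_kV'-U'\Sigma'\|\le\|\widehat U\Sigma'(\widehat V^\top V'-I)\|+\|(\widehat U-U')\Sigma'\|\le2\varepsilon\sigma_\ell ,$$

which is the first claim.

For the second, write $\Sigma_i-Q_i\Sigma_iQ_i=\Sigma_i(I-Q_i)+(I-Q_i)\Sigma_iQ_i$. The two summands are orthogonal in the Frobenius inner product, and each has squared norm at most $\langle\Sigma_i^2,I-Q_i\rangle$. ∎

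### A.5 Proof of Theorem 5.1

For the upper bound, let $K$ be the smallest integer strictly greater than $C\max\{\beta/\varepsilon,\ \Lambda/((s+1)\varepsilon^2)\}$. By Theorem 4.4, every loss is less than $s+1$. Since the losses are integers, they are at most $s$.

For the lower bound we give two one-layer families with $\Sigma_i=I$. In any $\varepsilon$-stable exact merge, (1) implies that each group $G$ satisfies

$$\|Uc\|\le(1+\varepsilon)\|Vc\|\qquad\text{for all }c\in\operatorname{col}(Q_G). \tag{11}$$

*The overlap term.* We may assume $\Lambda\ge4\varepsilon^2$, since otherwise this term of the bound is less than $1$. Let $T=\lfloor\Lambda/(4\varepsilon^2)\rfloor+1$.

Give each pair $\{i,j\}$ its own plane, orthogonal to all the other planes. In it choose unit vectors $v_{ij}$ and $v_{ji}$ with inner product $2\varepsilon$. Let $V_i$ have the columns $v_{ij}$ for $j\ne i$, and let the $U_i$ have mutually orthogonal ranges. The load is $1$, and every overlap equals $4\varepsilon^2(T-1)\le\Lambda$.

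Let $G$ be a group of size $g$. Consider the vectors $c$ that are supported on pairs inside $G$ and satisfy $c_{ij}=-c_{ji}$. They form a space of dimension $g(g-1)/2$. On this space $\|Uc\|^2=\|c\|^2$ and $\|Vc\|^2=(1-2\varepsilon)\|c\|^2$.

Since $(1+\varepsilon)^2(1-2\varepsilon)<1$, (11) shows that this space meets $\operatorname{col}(Q_G)$ only in $0$. The latter has codimension at most $gs$, so $g\le2s+1$. Hence

$$K\ge\frac T{2s+1}\ge\frac\Lambda{8(s+1)\varepsilon^2}.$$

*The load term.* Let $t=2s+1$ and $T\ge\beta/\varepsilon$. Choose unit vectors $u_i$ and $v_i$ with

$$u_i^\top u_j=\frac{\beta-1}T,\qquad v_i^\top v_j=-\frac1T\qquad(i\ne j).$$

Such vectors exist because both Gram matrices are positive definite. Put $U_i=u_i\otimes I_t$ and $V_i=v_i\otimes I_t$. The load is at most $\beta$. The overlaps are at most $t((\beta-1)^2+1)/T$, and we take $T$ large enough that this is at most $\Lambda$.

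Let $G$ be a group of size $g\ge1$. Each $Q_i$ has trace greater than $t/2$. So some unit vector $w\in\mathbb R^t$ satisfies

$$a:=\sum_{i\in G}\|Q_iw\|^2\ge g/2 .$$

Put $c_i=Q_iw$. Then $\|c\|^2=a$ and $\|\sum_ic_i\|\ge w^\top\sum_ic_i=a$. Therefore

$$y:=\frac1{Ta}\sum_{i\ne j}c_i^\top c_j\ge\frac{a-1}T .$$

We have $\|Uc\|^2=a(1+(\beta-1)y)$ and $\|Vc\|^2=a(1-y)$. By (11),

$$\big(\beta-1+(1+\varepsilon)^2\big)\,y\le2\varepsilon+\varepsilon^2,$$

so $y\le3\varepsilon/\beta$. Thus $g\le2a\le2+6\varepsilon T/\beta\le8\varepsilon T/\beta$, which gives $K\ge\beta/(8\varepsilon)$. ∎

### A.6 Proof of Proposition 5.2

The construction is in the spirit of the multi-paving lower bounds of [9, 11], with multiplicity added to resist truncation.

Let $r=\lceil1/(2\eta)\rceil-1$, so that $1/(4\eta)\le r<1/(2\eta)$. Let $d$ be the largest power of two strictly below $1/(4\varepsilon^2)$, so that $d\ge1/(8\varepsilon^2)$. Let $F$ be a symmetric orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, and let $t\ge1$ be any integer.

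Index the blocks by $(p,u)\in[r]\times[d]$, each acting on $\mathbb R^r\otimes\mathbb R^t$, and define

$$J_{(p,u),(q,v)}=F_{uv}\,e_qe_p^\top\otimes I_t .$$

Up to a reordering of coordinates, $J$ is the tensor product of the swap on $\mathbb R^r\otimes\mathbb R^r$ with $F$ and $I_t$. It is therefore symmetric and orthogonal. Remove its diagonal blocks and divide by $2$ to obtain a hollow contraction $H$.

Suppose that distinct blocks $i=(p,u)$ and $j=(q,v)$ lie in the same group. Each of $Q_i$ and $Q_j$ discards at most $\eta rt<t/2$ dimensions. So some unit vector $w\in\mathbb R^t$ satisfies both $e_q\otimes w\in\operatorname{col}(Q_i)$ and $e_p\otimes w\in\operatorname{col}(Q_j)$. Then

$$\|Q_iH_{ij}Q_j\|\ge\frac1{2\sqrt d}>\varepsilon,$$

a contradiction. Every group thus contains at most one block, and at least $rd\ge1/(32\eta\varepsilon^2)$ groups are needed. ∎
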